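# Sharp conditions for the residual-based Hill estimator in a conditional location-scale family of heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Hill estimator computed on kernel quantile residuals in a heavy-tailed location-scale model, with the covariate on a regular grid of $[0,1]^d$. Known central limit theorems require the number $k_n$ of order statistics to be much smaller than the local sample size $nh^d$. We remove this requirement. Suppose that the location and scale functions are Lipschitz, the noise density is locally Lipschitz, the kernel is even, $h\to0$ and $nh^d/\log n\to\infty$. Under the usual second-order conditions, the iid limit then holds as soon as $\sqrt{k_n}\,(h^2+1/(nh^d))$ is negligible with respect to the intermediate quantile of the noise. For $d\le2$, a single bandwidth therefore serves every sequence $k_n$ allowed in the iid theory. Under more smoothness, we compute the bias due to the residuals and show that our condition is necessary, unless the leading bias vanishes. A cross-fitted variant covers arbitrary designs.

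**Keywords:** Hill estimator, residuals, location-scale model, tail-index, conditional quantile, bandwidth

**MSC:** 62G05, 62G08, 62G32

## 1 Introduction

For independent and identically distributed (iid) heavy-tailed data, the behaviour of the Hill estimator [12] is well understood, see [11, Chapter 3]. With a covariate, a tail-index can be estimated locally [6, 9], but only a fraction of the sample is then used. A location-scale model with a constant tail-index avoids this loss: the location and scale functions are estimated first, and the largest residuals are pooled.

Ag Ahmad, Deme, Diop and Girard [1] analysed this procedure for a one-dimensional fixed design and a kernel quantile estimator with bandwidth $h$. Their main result [1, Theorem 3] gives the iid Gaussian limit for the Hill estimator based on $k_n$ residuals, provided that
$$nh/(k_n\log n)\to\infty\quad\text{and}\quad nh^3/\log n\to0. \tag{1}$$
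This forces $k_n=o((n/\log n)^{2/3})$, so the iid rate is lost when the second-order parameter satisfies $\rho<-1$. The method was extended to $d$-dimensional designs in [2], and a general theory of residual-based extreme-value estimators was developed in [10]. These works ask that $\sqrt{k_n}$ times the largest first-stage error tend to zero. For twice differentiable functions, such a condition confines $k_n$ to $o(n^{4/(d+4)})$. The results of [15, 16] on generic approximation errors also involve the largest error, although they exploit the fact that an additive error is damped by the size of the extremes.

Our aim is to find the conditions that the estimator of [1] really needs. We show that the first-stage errors act only through their products, divided by the intermediate quantile $u_n$ of the noise (Theorem 1). For Lipschitz location, scale and noise density and an even kernel, (1) can be replaced by $h\to0$, $nh^d/\log n\to\infty$ and
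$$\frac{\sqrt{k_n}}{u_n}\left(h^2+\frac1{nh^d}\right)\to0. \tag{2}$$
When $d\le2$, suitable bandwidths satisfy (2) for every intermediate sequence (Corollary 1). For smoother models we obtain the exact bias (Theorem 2). Condition (2) is then necessary as well, unless the leading bias vanishes (Corollary 2). The kernel results concern regular grids. For arbitrary designs, we show that a cross-fitted and recentred estimator attains the iid limit from any uniformly consistent first stage with root mean squared error $O_{\mathbb P}(n^{-1/4})$ (Theorem 3).

Several ideas are borrowed. The insensitivity of the Hill estimator to heterogeneous scales is known from heteroscedastic extremes [7], see also [13]. Averaging of first-stage errors is classical for the central part of the residual distribution [3, 14]. Cross-fitting and product rates come from the literature on orthogonal estimation [5]. The step that connects these ideas here is that a central quantile estimator does not depend on the values of the large observations. We can thus condition on the first stage and leave the exceedances iid.

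Sections 2 and 3 present the model and the estimators. The asymptotic results are stated in Section 4 and illustrated on power sequences in Section 5. All proofs are in the Appendix.

## 2 Conditional location-scale model with heavy tails

We observe
$$Y_i=a(x_i)+b(x_i)Z_i, \tag{3}$$
where the $n$ covariates $x_i$ are nonrandom, $b>0$, and the $Z_i$ are iid copies of a variable $Z$. The survival function $\bar F_Z$ is regularly varying with index $-1/\gamma$, where $\gamma>0$. Write $q_Z(\mu)=\inf\{z:\bar F_Z(z)\le\mu\}$ and $U_Z(t)=q_Z(1/t)$. As in [1], we fix $0<\mu_3<\mu_2<\mu_1<1$, put $z_l=q_Z(\mu_l)$, and identify $a$ and $b$ through
$$z_2=0,\qquad z_3-z_1=1. \tag{4}$$

Except in Theorem 3, $n=N^d$ and the design is the grid $x_i=i/N$, $i\in\{1,\dots,N\}^d$. The cell $\Pi_i$ is the cube of side $1/N$ centred at $x_i$. When $d=1$, we also allow the one-sided cells $\Pi_i=[x_i-1/n,x_i]$ of [1].

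## 3 Inference

Given a kernel $K$ and a bandwidth $h=h_n$, define
$$w_{ij}=h^{-d}\int_{\Pi_j}K\left(\frac{x_i-t}{h}\right)dt .$$
These weights have the form $w(i-j)$ for a probability vector $w$ on $\mathbb Z^d$. Let $I_n$ be the set of $i$ such that the cells cover $x_i+[-h,h]^d$, and let $m_n=\mathrm{card}(I_n)$. The procedure of [1] has three stages.

(i) For $i\in I_n$, let $\hat q(\mu\mid x_i)=\inf\{y:\sum_jw_{ij}\mathbb 1_{\{Y_j>y\}}\le\mu\}$, and set
$$\hat a_n(x_i)=\hat q(\mu_2\mid x_i),\qquad \hat b_n(x_i)=\hat q(\mu_3\mid x_i)-\hat q(\mu_1\mid x_i).$$

(ii) Form the residuals $\hat Z_i=(Y_i-\hat a_n(x_i))/\hat b_n(x_i)$, $i\in I_n$.

(iii) For an intermediate sequence $(k_n)$, meaning that $k_n\to\infty$ and $k_n/n\to0$, compute
$$\hat\gamma_n=\frac1{k_n}\sum_{i=0}^{k_n-1}\log\frac{\hat Z_{m_n-i,m_n}}{\hat Z_{m_n-k_n,m_n}}.$$

The estimator may be defined arbitrarily when these formulas make no sense, an event whose probability will tend to zero. The index set in [1] can contain two more end points. Their residuals are $O_{\mathbb P}(1)$, so they do not affect $\hat\gamma_n$ with probability tending to one. We denote by $\tilde\gamma_n$ the oracle Hill estimator, computed from the unobserved $Z_i$, $i\in I_n$.

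For an arbitrary design we consider the following variant. Split the indices into two nonrandom folds of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For $i$ in one fold, let $\check a_i$ and $\check b_i>0$ be any estimators of $a(x_i)$ and $b(x_i)$ that use only the responses of the other fold. From each residual $(Y_i-\check a_i)/\check b_i$, subtract the empirical quantile of exceedance level $\mu_2$ of the residuals in its own fold. The Hill estimator based on these $n$ recentred residuals is denoted by $\check\gamma_n$. Its oracle $\tilde\gamma_n$ uses all the $Z_i$.

## 4 Main results

The first assumption concerns the model. It imposes no rate of continuity.

**(A.1)** Conditions (3) and (4) hold, and $a$ and $b$ are continuous on $[0,1]^d$. The function $\bar F_Z$ is continuous, and $Z$ has a continuous positive density $f_Z$ near $z_1$, $z_2$ and $z_3$.

We write $f_l=f_Z(z_l)$. The second assumption makes the first stage uniformly consistent.

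**(A.2)** $K$ is a bounded density supported in $[-1,1]^d$, $h\to0$ and $nh^d/\log n\to\infty$.

The third is the usual second-order condition.

**(A.3)** There exist $\rho\le0$ and a function $A$ of constant sign, with $A(t)\to0$, such that for all $x>0$,
$$\lim_{t\to\infty}\frac{U_Z(tx)/U_Z(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho}.$$

For $\rho=0$, the last fraction is read as $\log x$. Put $u_n=U_Z(n/k_n)$ and $A_n=A(n/k_n)$. If $\sqrt{k_n}A_n\to\lambda\in\mathbb R$, then $\sqrt{k_n}(\tilde\gamma_n-\gamma)$ converges in distribution to $\mathcal N(\lambda/(1-\rho),\gamma^2)$, see [11, Theorem 3.2.5]. The question is when we also have
$$\sqrt{k_n}(\hat\gamma_n-\gamma)\xrightarrow{d}\mathcal N\left(\frac\lambda{1-\rho},\gamma^2\right). \tag{5}$$

Let $\omega_a$ and $\omega_b$ be the moduli of continuity of $a$ and $b$. Let $\omega_f$ be that of $f_Z$ on a small fixed interval around $0$. Define
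$$\Delta_n=\omega_a(h)+(nh^d)^{-1/2},\qquad \eta_n=\sum_{r\in\mathbb Z^d}|w(r)-w(-r)|\le2,$$
$$R_n=\Delta_n\{\Delta_n+\omega_b(h)+\omega_f(\Delta_n)+\eta_n\}.$$

**Theorem 1.** *Assume (A.1)–(A.3). For every intermediate sequence $(k_n)$,*
$$\hat\gamma_n-\tilde\gamma_n=O_{\mathbb P}(R_n/u_n)+o_{\mathbb P}(k_n^{-1/2}+|A_n|).$$
*In particular, (5) holds if $\sqrt{k_n}A_n\to\lambda$ and $\sqrt{k_n}R_n/u_n\to0$.*

This contains [1, Theorem 3], given the positivity of $f_1,f_2,f_3$ that its proof uses. Indeed, the Lipschitz condition of [1] on the conditional survival function gives
$$\left|\bar F_Z\left(\frac{a(x')-a(x)}{b(x)}\right)-\mu_2\right|\le c|x-x'|.$$
Hence $a$ is Lipschitz, $R_n=O(h+(nh)^{-1/2})$, and (1) implies $\sqrt{k_n}R_n\to0$. Under the same model assumptions, the choice $h=n^{-1/3}$ already extends the range to $k_n=o(n^{(2+6\gamma)/(3+6\gamma)})$. With an even kernel and a locally Lipschitz density, the restriction disappears.

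**Corollary 1.** *Assume (A.1)–(A.3). Suppose that $a$ and $b$ are Lipschitz, that $f_Z$ is Lipschitz near $0$, and that $K$ is even. If one-sided cells are used, suppose also that $K$ has bounded variation. Let $(k_n)$ be intermediate with $\sqrt{k_n}A_n\to\lambda$. Then (2) implies (5). In particular, (5) holds for every such sequence in each of the following cases:*

- *$d=1$ and $cn^{-1/2}\le h\le Cn^{-1/4}$ for some constants $c,C>0$;*
- *$d=2$ and $h\asymp n^{-1/4}$.*

In these cases $k_n$ may be much larger than the local sample size, and the bandwidth does not depend on $\gamma$, $\rho$ or $k_n$. To show that (2) cannot be weakened, we compute the bias under a further smoothness assumption.

**(A.4)** On $[0,1]^d$, $a$ is of class $C^2$ and $b$ is of class $C^1$. The density $f_Z$ is of class $C^1$ near $0$. The kernel $K$ is even and continuous on $\mathbb R^d$.

Let $\Sigma=\int xx^tK(x)\,dx$, and introduce
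$$\Lambda=\frac{\mathrm{tr}(\Sigma\nabla^2a)}{2b}-\frac{\nabla a^t\Sigma\nabla b}{b^2}-\frac{f_Z'(0)}{2f_2}\,\frac{\nabla a^t\Sigma\nabla a}{b^2},$$
$$D_0=\frac{(1-\mu_2)K(0)}{f_2}+\|K\|_2^2\left(\frac{2\mu_2-1}{2f_2}-\frac{\mu_2(1-\mu_2)f_Z'(0)}{2f_2^3}\right),$$
$$D_1=\|K\|_2^2\left(\frac{\mu_3(1-\mu_2)}{f_2f_3}-\frac{\mu_2(1-\mu_1)}{f_1f_2}\right).$$
Finally, set $B_1=\int_{[0,1]^d}\Lambda(x)\,dx$ and $B_2=D_0-(1+1/\gamma)D_1$.

**Theorem 2.** *Assume (A.1)–(A.4). For every intermediate sequence $(k_n)$,*
$$\hat\gamma_n-\tilde\gamma_n=\frac{\gamma}{(1+\gamma)u_n}\left\{B_1h^2+\frac{B_2}{nh^d}+o_{\mathbb P}\left(h^2+\frac1{nh^d}\right)\right\}+o_{\mathbb P}(k_n^{-1/2}+|A_n|).$$

The first term of $D_0$ is the pull of a large observation on its own fitted location. The constant $D_1$ is the asymptotic covariance of the location and scale estimators. Its sign is opposite to the one printed in [1, Theorem 1], and we derive it afresh in Lemma 3.

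**Corollary 2.** *Assume (A.1)–(A.4), and let $(k_n)$ be intermediate with $\sqrt{k_n}A_n\to\lambda$. Suppose that*
$$\liminf_{n\to\infty}\frac{|B_1h^2+B_2/(nh^d)|}{h^2+1/(nh^d)}>0. \tag{6}$$
*Then (5) holds if and only if (2) holds.*

Condition (6) holds for all bandwidths when $B_1B_2>0$. When $B_1B_2<0$, it only excludes that $nh^{d+2}$ approaches $-B_2/B_1$ along a subsequence.

Our last result needs no assumption on the design and no regularity of $a$ or $b$ beyond the stated first-stage rates.

**Theorem 3.** *Assume (3) and (A.3). Suppose that $\bar F_Z$ is continuous, that $q_Z(\mu_2)=0$, and that $Z$ has a positive Lipschitz density near $0$. Put $e_i=(\check a_i-a(x_i))/b(x_i)$ and $s_i=\check b_i/b(x_i)$, and suppose that*
$$\max_i(|e_i|+|s_i-1|)=o_{\mathbb P}(1),\qquad \frac1n\sum_ie_i^2=O_{\mathbb P}(\delta_{a,n}^2),\qquad \frac1n\sum_i(s_i-1)^2=O_{\mathbb P}(\delta_{b,n}^2).$$
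*Then, for every intermediate sequence $(k_n)$,*
$$\check\gamma_n-\tilde\gamma_n=O_{\mathbb P}\big(\delta_{a,n}(\delta_{a,n}+\delta_{b,n})/u_n\big)+o_{\mathbb P}(k_n^{-1/2}+|A_n|).$$
*In particular, if $\delta_{a,n}(\delta_{a,n}+\delta_{b,n})=O(n^{-1/2})$, then $\check\gamma_n$ satisfies (5) whenever $\sqrt{k_n}A_n\to\lambda$.*

A uniformly consistent first stage with the usual rate $n^{-s/(2s+d)}$ for smoothness $s$ meets the last requirement when $s\ge d/2$.

## 5 Illustration on power sequences

Let $\rho<0$, so that $U_Z(t)\asymp t^\gamma$. Take $h\asymp n^{-\theta}$ with $0<\theta<1/d$, and $k_n\asymp n^\kappa$ with $0<\kappa<1$. Writing $\tau=\min(2\theta,1-d\theta)$, condition (2) becomes
$$\kappa<\kappa^*:=\frac{2(\tau+\gamma)}{1+2\gamma}.$$
The best choice is $\theta=1/(d+2)$. It gives $\kappa^*>1$ for $d=1$, $\kappa^*=1$ for $d=2$, and $\kappa^*>4/(d+2)$ for $d\ge3$. In every dimension this exceeds the exponent $4/(d+4)$ available from uniform error bounds.

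**Optimal rates.** Suppose that $|A(t)|\asymp t^\rho$. The rate-optimal exponent for iid data is $\kappa=2|\rho|/(1+2|\rho|)$. It satisfies (2) exactly when
$$\tau>\frac{|\rho|-\gamma}{1+2|\rho|}.$$
For Student noise with $\nu$ degrees of freedom, $\gamma=1/\nu$ and $\rho=-2/\nu$. Under the assumptions of Corollary 1, the iid rate is therefore attained in every dimension $d<2\nu+6$. For Cauchy noise, the rate is $n^{-2/5}$ for all $d\le7$, whereas (1) does not reach $n^{-1/3}$ even for $d=1$.

**Sharpness of the bandwidth range.** We have $\kappa^*\ge1$ exactly when $1/4\le\theta\le1/(2d)$, which gives the ranges in Corollary 1. Suppose that $\theta$ lies outside this interval. Take $(\mu_1,\mu_2,\mu_3)=(3/4,1/2,1/4)$ and a kernel as in (A.4) with $K(0)>0$. Fix any $\gamma>0$ and $\kappa\in(\kappa^*,1)$, and then choose $\rho$ with $2|\rho|/(1+2|\rho|)>\kappa$.

Let $Z$ be symmetric, with a smooth positive density, normalised by (4), and such that $\bar F_Z(z)=c_1z^{-1/\gamma}+c_2z^{(\rho-1)/\gamma}$ for large $z$, where $c_1,c_2>0$. Let $a(x)=\|x\|_2^2$ and $b=1$. Then
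$$B_1=\mathrm{tr}\,\Sigma>0,\qquad B_2=\frac{K(0)}{2f_2}>0.$$
Here $\sqrt{k_n}A_n\to0$, so the oracle has a centred Gaussian limit. However, Theorem 2 gives $\sqrt{k_n}(\hat\gamma_n-\gamma)\to+\infty$ in probability.

## A Appendix: Proofs

Paragraph A.1 studies the kernel quantiles. Paragraph A.2 gives expansions of the Hill estimator, and Paragraph A.3 combines the two.

We drop the subscript $Z$ and, in most places, the subscript $n$. We write
$$\alpha=1/\gamma,\quad M=nh^d,\quad a_i=a(x_i),\quad b_i=b(x_i),\quad v=u/2,\quad \pi_n=\bar F(v).$$
Thus $v\to\infty$ and $\pi_n\asymp k/n$. Also $m\sim n$. Positive constants $c,C$ do not depend on $n$ or on the indices, and $n$ is taken large. The standard normal distribution function and density are $\Phi$ and $\varphi$. Each modulus of continuity satisfies $\omega(ct)\le(1+c)\omega(t)$.

### A.1 Auxiliary lemmas

Assumptions (A.1) and (A.2) are in force in this paragraph. Call $j$ a neighbour of $i$ if $\|x_i-x_j\|_\infty\le2h$. For $i\in I$, only the $O(M)$ neighbours of $i$ have nonzero weight, and
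$$\sum_jw_{ij}=1,\qquad 0\le w_{ij}\le C/M,\qquad \sum_jw_{ij}^2\asymp1/M.$$

Choose $\epsilon\in(0,1/4]$ so small that, on each interval $[z_l-3\epsilon,z_l+3\epsilon]$, $f$ is continuous and positive and $0<\bar F<1$. We also take $[-3\epsilon,3\epsilon]$ inside the interval on which $\omega_f$ is defined and, under (A.4), on which $f$ is of class $C^1$. Put
$$y_{ij}(z)=\frac{a_i+b_iz-a_j}{b_j},\qquad p_{ij}(z)=\bar F(y_{ij}(z)),$$
$$G_i(z)=\sum_jw_{ij}p_{ij}(z),\qquad \hat G_i(z)=\sum_jw_{ij}\mathbb 1_{\{Z_j>y_{ij}(z)\}}.$$

For neighbours, $|y_{ij}(z)-z|\le C(\omega_a(h)+|z|\omega_b(h))$. Hence $-G_i'\to f$ uniformly in $i$ and on $[z_l-2\epsilon,z_l+2\epsilon]$. The equation $G_i(z)=\mu_l$ therefore has a unique root $z_{il}$ in this interval, and
$$|z_{il}-z_l|\le C(\omega_a(h)+|z_l|\,\omega_b(h)). \tag{7}$$

Let $\xi_{il}$ be the variable $(\hat q(\mu_l\mid x_i)-a_i)/b_i-z_{il}$, clipped to $[-\epsilon,\epsilon]$. Then
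$$\{\xi_{il}\le x\}=\{\hat G_i(z_{il}+x)\le\mu_l\},\qquad -\epsilon\le x<\epsilon. \tag{8}$$
All thresholds $y_{ij}(z_{il}+x)$ that occur with nonzero weight are smaller than $v$. Consequently, **$\xi_{il}$ is a function of the variables $Z_j\wedge v$, where $j$ runs over the neighbours of $i$.**

For a set $B$ of indices, let $\mathbb P^B$ be the law conditional on $Z_j\ge v$ for all $j\in B$. We abbreviate $\mathbb P^{\{i\}}$ to $\mathbb P^i$. The $Z_j$ remain independent under $\mathbb P^B$.

**Lemma 1.** *If $\mathrm{card}(B)\le2$, then $\mathbb P^B(|\xi_{il}|>x)\le C\exp(-cMx^2)$ for all $x\ge0$. In particular, $\max_{i,l}|\xi_{il}|=o_{\mathbb P}(1)$.*

*Proof.* It suffices to consider $M^{-1/2}\le x<\epsilon$. We have $|\mathbb E^B\hat G_i-G_i|\le C/M$. Moreover, $G_i(z_{il}+x)\le\mu_l-cx$ and $G_i(z_{il}-x)\ge\mu_l+cx$. Hoeffding's inequality and (8) give the bound. The last assertion follows from a union bound, since $M/\log n\to\infty$. □

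The next lemma adapts Esseen's non-lattice expansion to our weights.

**Lemma 2.** *Suppose that $K$ is continuous on $\mathbb R^d$. Let $\zeta_j$ be independent Bernoulli variables with parameters in $[c,1-c]$, and let $i\in I$. Let $S$ be the sum $\sum_{j\ne i}w_{ij}\zeta_j$, standardised to mean $0$ and variance $1$. Then*
$$\sup_y\left|\mathbb P(S\le y)-\Phi(y)-\frac{\mathbb ES^3}6(1-y^2)\varphi(y)\right|=o(M^{-1/2}).$$

*Proof.* Let $\sigma\asymp M^{-1/2}$ be the standard deviation of the sum. Let $\chi$ be the characteristic function of $S$, and set $\chi_0(t)=e^{-t^2/2}(1+(\mathrm it)^3\mathbb ES^3/6)$. For any fixed $L$, the smoothing inequality [8, Section XVI.3] bounds the supremum by
$$C\int_{|t|\le L\sqrt M}\frac{|\chi(t)-\chi_0(t)|}{|t|}\,dt+\frac{C}{L\sqrt M},$$
where $C$ does not depend on $L$.

The summands of $S$ are $O(M^{-1/2})$. For some $\delta>0$ and all $|t|\le\delta\sqrt M$, a Taylor expansion of $\log\chi$ therefore gives
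$$|\chi(t)-\chi_0(t)|\le CM^{-1}(t^4+t^6)e^{-t^2/4}.$$

For $\delta\sqrt M\le|t|\le L\sqrt M$, the number $t'=t/(M\sigma)$ stays in a compact subset of $\mathbb R\setminus\{0\}$, and
$$|\chi(t)|\le\exp\Big(-c\sum_{j\ne i}\{1-\cos(t'Mw_{ij})\}\Big).$$
Uniformly in $j$, $Mw_{ij}=K((x_i-x_j)/h)+o(1)$. The last sum divided by $M$ thus converges, uniformly in $t'$, to $\int\{1-\cos(t'K(x))\}\,dx$. This limit is continuous in $t'$. It is positive because $K$ is continuous and takes every value in $[0,\|K\|_\infty]$. Both $\chi$ and $\chi_0$ are therefore exponentially small in $M$ on this range.

The integral is $O(1/M)$, and $L$ is arbitrary. □

We now evaluate the mean error of the location estimator at a point where a large observation occurs.

**Lemma 3.** *The following hold uniformly in $i\in I$.*

*(i) $|\mathbb E^i\xi_{i2}|\le CM^{-1/2}\{M^{-1/2}+\omega_f(M^{-1/2})\}$.*

*(ii) Under (A.4), $M\,\mathbb E^i\xi_{i2}\to D_0$ and $M\,\mathbb E^i[\xi_{i2}(\xi_{i3}-\xi_{i1})]\to D_1$.*

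*Proof.* (i) Write $\mu=\mu_2$, and let $|x|<\epsilon$. Under $\mathbb P^i$, the variable $\hat G_i(z_{i2}+x)$ has mean $\mu-\ell(x)$ and variance $\sigma^2(x)\asymp1/M$, where
$$\ell(x)=G_i(z_{i2})-G_i(z_{i2}+x)-w_{ii}\{1-p_{ii}(z_{i2}+x)\},$$
$$\sigma^2(x)=\sum_{j\ne i}w_{ij}^2\,[p_{ij}(1-p_{ij})](z_{i2}+x).$$
Let $S_x$ be the standardised version of this variable. Put $g=-G_i'(z_{i2})$ and $\sigma_0=\sigma(0)$. Use the change of variable $x=\sigma_0t/g$, and set $T=\ell(x)/\sigma(x)$.

By (8), $\mathbb P^i(\xi_{i2}\le x)=\mathbb P^i(S_x\le T)$. The function $\mathbb 1_{\{t\ge0\}}-\Phi(t)$ integrates to zero over symmetric intervals. Therefore
$$\mathbb E^i\xi_{i2}=\frac{\sigma_0}g\int_{|t|<g\epsilon/\sigma_0}\Big[\{\Phi(t)-\Phi(T)\}+\{\Phi(T)-\mathbb P^i(S_x\le T)\}\Big]dt. \tag{9}$$

We have
$$T-t=\frac{\ell(x)-gx}{\sigma(x)}+t\left(\frac{\sigma_0}{\sigma(x)}-1\right), \tag{10}$$
with $|\ell(x)-gx|\le C|x|\,\omega_f(|x|)+C/M$ and $|\sigma_0/\sigma(x)-1|\le C|x|$. Hence
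$$|T-t|\le C(1+t^2)\{M^{-1/2}+\omega_f(M^{-1/2})\}.$$
Since $-G_i'\ge c$, we also have $\mathrm{sign}(t)\,T\ge c|t|-CM^{-1/2}$. By the mean value theorem, the first brace in (9) is at most
$$C(1+t^2)e^{-ct^2}\{M^{-1/2}+\omega_f(M^{-1/2})\}$$
in absolute value.

For the second brace we use Bikelis' inequality [4]: if the $V_j$ are independent and centred, with $\sum_j\mathbb EV_j^2=1$, then
$$\Big|\mathbb P\Big(\sum_jV_j\le y\Big)-\Phi(y)\Big|\le C(1+|y|)^{-3}\sum_j\mathbb E|V_j|^3.$$
It bounds the second brace by $CM^{-1/2}(1+|t|)^{-3}$. Integration proves (i).

(ii) We argue along an arbitrary sequence $i=i_n\in I$. Now $\omega_f(x)=O(x)$, so the preceding bounds allow dominated convergence in $M$ times (9).

Fix $t$. We have $g\to f_2$, $Mw_{ii}\to K(0)$ and $M\sigma_0^2\to\mu(1-\mu)\|K\|_2^2$. Taylor expansions give
$$\ell(x)-gx=\frac{f'(0)}2x^2-\frac{(1-\mu)K(0)}M+o(M^{-1}),$$
$$\frac{\sigma_0}{\sigma(x)}-1=-\frac{(2\mu-1)f_2}{2\mu(1-\mu)}\,x+o(M^{-1/2}).$$
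By (10),
$$M\sigma_0(T-t)\to Q(t):=\|K\|_2^2\left(\frac{\mu(1-\mu)f'(0)}{2f_2^2}-\frac{2\mu-1}2\right)t^2-(1-\mu)K(0).$$
The first brace in (9) therefore contributes $-f_2^{-1}\int Q\varphi=D_0$.

Next, $\sqrt M\,\mathbb E^iS_x^3$ converges to $(1-2\mu)\{\mu(1-\mu)\}^{-1/2}\|K\|_2^{-3}\int K^3$, which does not depend on $t$. By Lemma 2, the second brace contributes a multiple of $\int(1-t^2)\varphi(t)\,dt=0$. This proves the first limit.

For fixed $t_1,t_2,t_3$, we have
$$\mathbb E^i\hat G_i(z_{il}+t_lM^{-1/2})=\mu_l-f_lt_lM^{-1/2}+o(M^{-1/2}).$$
Lindeberg's theorem and (8) show that, under $\mathbb P^i$, the vector $(\sqrt M\xi_{il})_{l\le3}$ converges to a centred Gaussian vector. Its covariances are $\|K\|_2^2\,\mu_{l'}(1-\mu_l)/(f_lf_{l'})$ for $l\le l'$. Lemma 1 provides uniform integrability, and the second limit follows. □

The last lemma deals with the smoothing bias.

**Lemma 4.** *(i) $m^{-1}\sum_{i\in I}z_{i2}=O(R_n)$.*

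*(ii) Under (A.4), uniformly in $i\in I$, $z_{il}-z_l=o(h)$ for $l=1,2,3$, and $z_{i2}=h^2\Lambda(x_i)+o(h^2+1/M)$.*

*Proof.* Write $\omega_a=\omega_a(h)$, $\omega_b=\omega_b(h)$ and
$$y_{ij}=y_{ij}(z_{i2})=z_{i2}\frac{b_i}{b_j}-\frac{a_j-a_i}{b_j}.$$
For neighbours, $y_{ij}=O(\omega_a)$ by (7).

(i) Expanding the identity $\sum_jw_{ij}\bar F(y_{ij})=\bar F(0)$ to first order yields
$$z_{i2}=\sum_jw_{ij}\frac{a_j-a_i}{b_j}+O\big(\omega_a\{\omega_b+\omega_f(\omega_a)\}\big).$$
Sum this over $i\in I$.

Only $O(nh)$ indices $i\in I$ have a neighbour outside $I$. The terms with $j\notin I$ therefore contribute $O(nh\,\omega_a)$. This is $O(n\omega_a^2)$, because either $a$ is constant or $h=O(\omega_a)$.

By symmetrisation in $(i,j)$, the remaining terms sum to
$$\frac12\sum_{i,j\in I}(a_j-a_i)\left\{w_{ij}\left(\frac1{b_j}-\frac1{b_i}\right)+\frac{w_{ij}-w_{ji}}{b_i}\right\}=O\big(n\omega_a(\omega_b+\eta_n)\big).$$

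(ii) Put $\delta_j=x_j-x_i$. As $K$ is even, $w(-r)=w(r)$ for centred cells and $w(-r)=w(r-1)$ for one-sided cells. Thus $\sum_jw_{ij}\delta_j$ equals $0$ or $1/(2n)$, respectively. In both cases it is $o(h)$ and $o(1/M)$. Moreover, $\sum_jw_{ij}\delta_j\delta_j^t=h^2(\Sigma+o(1))$.

With all derivatives taken at $x_i$,
$$y_{ij}(z_l)-z_l=-(\nabla a+z_l\nabla b)^t\delta_j/b_i+o(h).$$
Hence $G_i(z_l)-\mu_l=o(h)$, and so $z_{il}-z_l=o(h)$.

A second-order expansion of $\bar F$ at $0$ now gives
$$\sum_jw_{ij}\left\{y_{ij}+\frac{f'(0)}{2f_2}y_{ij}^2\right\}=o(h^2).$$
Up to terms that are $o(h^2)$, we have $y_{ij}^2=(\nabla a^t\delta_j)^2/b_i^2$ and
$$y_{ij}=z_{i2}-\frac{\nabla a^t\delta_j}{b_i}-\frac{\delta_j^t\nabla^2a\,\delta_j}{2b_i}+\frac{(\nabla a^t\delta_j)(\nabla b^t\delta_j)}{b_i^2}.$$
Substitution completes the proof. □

### A.2 Preliminary results

The first proposition does not involve the kernel or the design. Let $I$ be any nonrandom set of $m\sim n$ indices, and put $J=\{i\in I:Z_i\ge v\}$. For $I'\subset I$, let $\mathcal G(I')$ be the $\sigma$-field generated by the $Z_j\wedge v$, $j\in I'$, and the $Z_j$, $j\notin I'$. The set $J$ is $\mathcal G(I')$-measurable. Given $\mathcal G(I')$, the $Z_i$ with $i\in J\cap I'$ are iid with survival function $\bar F/\pi_n$ on $[v,\infty)$.

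**Proposition 1.** *Assume (A.3) and that $\bar F$ is continuous. Suppose that $I$ is partitioned into one or two nonrandom folds. For each fold $I'$, let $(e_i,s_i)_{i\in I'}$ be $\mathcal G(I')$-measurable, with $s_i>0$. Suppose that $\max_{i\in I}(|e_i|+|s_i-1|)=o_{\mathbb P}(1)$. Then the Hill estimator $\hat\gamma$ based on $X_i=(Z_i-e_i)/s_i$, $i\in I$, satisfies*
$$\hat\gamma-\tilde\gamma=\frac{\gamma+o_{\mathbb P}(1)}{(1+\gamma)u}\,\frac1{m\pi_n}\sum_{i\in J}e_is_i^{-\alpha-1}+O_{\mathbb P}\left(\frac1{u^2m\pi_n}\sum_{i\in J}e_i^2\right)+o_{\mathbb P}(k^{-1/2}+|A_n|).$$

*Proof.* Let $\hat t$ and $\tilde t$ be the $(k+1)$th largest of the $X_i$ and of the $Z_i$. By regular variation, $\tilde t/u\to1$ in probability. The uniform consistency of $(e_i,s_i)$ then gives $\hat t/u\to1$ in probability. Also $\mathrm{card}(J)/(m\pi_n)\to1$ in probability.

We can thus choose a nonrandom sequence $\epsilon_n\to0$ such that, with probability tending to one,

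- $\max_i(|e_i|+|s_i-1|)\le\epsilon_n$ and $\mathrm{card}(J)\le2m\pi_n$;
- $\hat t$ and $\tilde t$ belong to $[t_-,t_+]$, where $t_\pm=u(1\pm\epsilon_n)$.

Restricted to one fold, the first event is measurable with respect to the $\sigma$-field of that fold. The conditional calculations below are made on this event. On it, $X_i<t_-$ for every $i\notin J$ in the fold.

Define
$$\psi(x)=(\log x-\gamma)\mathbb 1_{\{x>1\}},\qquad S(t)=\sum_{i\in J}\psi(X_i/t).$$
Let $\bar S(t)$ be the same sum with each term replaced by its conditional expectation given the $\sigma$-field of its fold. Let $S^0$ and $\bar S^0$ correspond to $(e_i,s_i)=(0,1)$. Within a fold, the $X_i$ with $i\in J$ are conditionally independent and continuously distributed, so they have no ties. With probability tending to one, therefore,
$$k(\hat\gamma-\gamma)=S(\hat t)+O(1),\qquad k(\tilde\gamma-\gamma)=S^0(\tilde t). \tag{11}$$

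*Step 1: fluctuations.* We claim that
$$\sup_{t\in[t_-,t_+]}\big|(S-\bar S)(t)-(S^0-\bar S^0)(u)\big|=o_{\mathbb P}(\sqrt k). \tag{12}$$
It suffices to treat the sum over one fold, conditionally on its $\sigma$-field.

For $i\in J$ and $t\in[t_-,t_+]$, we have $|\log(X_i/t)-\log(Z_i/u)|\le C\epsilon_n$. Hence
$$|\psi(X_i/t_+)-\psi(Z_i/u)|\le C\epsilon_n+\gamma\,\mathbb 1_{\{|\log(Z_i/u)|\le C\epsilon_n\}}.$$
By regular variation,
$$\vartheta_n:=\mathbb P\big(|\log(Z/u)|\le C\epsilon_n\mid Z\ge v\big)\to0.$$
The conditional variance of $S(t_+)-S^0(u)$ is thus $O(k(\epsilon_n^2+\vartheta_n))=o(k)$.

Let $N(t)$ count the $i\in J$ with $t<X_i\le t_+$, and let $N_+$ count those with $X_i>t_+$. Then
$$S(t)-S(t_+)=\int_t^{t_+}\{N(y)+N_+\}\frac{dy}y-\gamma N(t).$$
Use bars for conditional means. After symmetrisation and conditioning on the $X_i$, the process $N$ becomes a simple random walk with at most $N(t_-)$ steps. Doob's inequality therefore bounds the conditional mean of $\sup_t|N(t)-\bar N(t)|$ by
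$$4\bar N(t_-)^{1/2}\le C(k\vartheta_n)^{1/2}.$$
Finally, $N_+-\bar N_+=O_{\mathbb P}(\sqrt k)$ and $\log(t_+/t_-)\to0$. This proves (12).

Applying (12) also to $S^0$, and using (11), we obtain
$$k(\hat\gamma-\tilde\gamma)=\bar S(\hat t)-\bar S^0(\tilde t)+o_{\mathbb P}(\sqrt k). \tag{13}$$

*Step 2: conditional means.* Under (A.3), $|A|$ is regularly varying, and [11, Theorem 2.3.9] gives, as $z\to\infty$ and uniformly in $x\ge1/2$,
$$\frac{\bar F(zx)}{\bar F(z)}=x^{-\alpha}+A\big(1/\bar F(z)\big)\left\{x^{-\alpha}\frac{x^{\rho\alpha}-1}{\gamma\rho}+o(1)\,x^{-\alpha/2}\right\}. \tag{14}$$

For $i\in J$ and $t\in[t_-,t_+]$, put $r_i=s_it+e_i$ and $\theta_i=e_i/r_i$. Uniformly in $i$ and $t$, we have $r_i\sim u$, $\theta_i\to0$ and $A(1/\bar F(r_i))\sim A_n$. The conditional mean of $\pi_n\psi(X_i/t)$ is
$$\int_1^\infty\bar F\big(r_i\{1+(1-\theta_i)(x-1)\}\big)\frac{dx}x-\gamma\bar F(r_i).$$
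By (14), it equals $\bar F(r_i)\{\phi(\theta_i)+A_n/(1-\rho)+o(|A_n|)\}$, where
$$\phi(\theta)=\int_1^\infty\{1+(1-\theta)(x-1)\}^{-\alpha}\frac{dx}x-\gamma=\frac\gamma{1+\gamma}\,\theta+O(\theta^2).$$

By (14) again,
$$\bar F(r_i)=\bar F(t)\{s_i^{-\alpha}+O(|e_i|/u+|A_n|)\}.$$
Also $\theta_i=e_i/(s_it)+O(e_i^2/u^2)$. Consequently, uniformly in $t$,
$$\bar S(t)=\frac{\bar F(t)}{\pi_n}\sum_{i\in J}\left\{\frac\gamma{1+\gamma}\,\frac{e_is_i^{-\alpha-1}}t+\frac{A_n}{1-\rho}+O\left(\frac{e_i^2}{u^2}\right)+o(|A_n|)\right\}.$$
The same formula holds for $\bar S^0$ with $e_i=0$. Since $t\sim u$ and $\bar F(t)\sim k/m$ uniformly, substitution in (13) proves the result. □

We return to the kernel estimator and set
$$e_i=z_{i2}+\xi_{i2},\qquad s_i=z_{i3}+\xi_{i3}-z_{i1}-\xi_{i1},\qquad g_i=e_is_i^{-\alpha-1},\qquad c_i=\mathbb E^ig_i.$$
By (7) and the clipping, $s_i\in[1/4,2]$.

**Proposition 2.** *Assume (A.1)–(A.3), and let $\beta_n=m^{-1}\sum_{i\in I}c_i$. Then*
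$$\hat\gamma_n-\tilde\gamma_n=\frac{\gamma+o_{\mathbb P}(1)}{1+\gamma}\,\frac{\beta_n}u+O_{\mathbb P}\left(\frac{\Delta_n^2}{u^2}\right)+o_{\mathbb P}(k^{-1/2}+|A_n|).$$

*Proof.* By Lemma 1, with probability tending to one no clipping occurs, and then $\hat Z_i=(Z_i-e_i)/s_i$ for all $i\in I$. The pairs $(e_i,s_i)$ are $\mathcal G(I)$-measurable. They converge uniformly to $(0,1)$ in probability, by (7) and Lemma 1. Proposition 1 thus applies with a single fold.

Since $\mathbb E^ie_i^2\le C\Delta_n^2$, Markov's inequality gives $(m\pi_n)^{-1}\sum_{i\in J}e_i^2=O_{\mathbb P}(\Delta_n^2)$.

Next, write
$$\sum_{i\in J}g_i-m\pi_n\beta_n=\sum_{i\in I}(\mathbb 1_{\{i\in J\}}-\pi_n)c_i+\sum_{i\in I}V_i,\qquad V_i=\mathbb 1_{\{i\in J\}}(g_i-c_i).$$
The first sum on the right is centred, with variance $O(k)$.

The variable $g_i$ is a Lipschitz function of $(\xi_{il})_{l\le3}$. Lemma 1 therefore gives $\mathbb E^B(g_i-c_i)^2\le C/M$ whenever $\mathrm{card}(B)\le2$. It follows that
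$$\mathbb EV_i=0,\qquad \mathbb EV_i^2\le C\pi_n/M,\qquad |\mathbb EV_iV_j|\le C\pi_n^2/M\quad(i\ne j).$$
Moreover, $V_i$ and $V_j$ are independent when $\|x_i-x_j\|_\infty>4h$. Each $V_i$ is thus correlated with $O(M)$ others, and
$$\mathbb E\Big(\sum_{i\in I}V_i\Big)^2\le C(n\pi_n/M+n\pi_n^2)=O(k).$$

Hence $(m\pi_n)^{-1}\sum_{i\in J}g_i=\beta_n+O_{\mathbb P}(k^{-1/2})$. After division by $u\to\infty$, the remainder is $o_{\mathbb P}(k^{-1/2})$. □

### A.3 Proofs of main results

**Proof of Theorem 1.** By (7) and Lemma 1,
$$\mathbb E^ie_i^2\le C\Delta_n^2,\qquad \mathbb E^i(s_i-1)^2\le C(\Delta_n+\omega_b(h))^2.$$
Since $|g_i-e_i|\le C|e_i||s_i-1|$, the Cauchy–Schwarz inequality gives
$$c_i=z_{i2}+\mathbb E^i\xi_{i2}+O\big(\Delta_n\{\Delta_n+\omega_b(h)\}\big).$$
Lemmas 3(i) and 4(i) yield $\beta_n=O(R_n)$. As $\Delta_n^2\le R_n$, Proposition 2 proves the expansion. The limit (5) then follows from that of $\tilde\gamma_n$. □

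**Proof of Corollary 1.** For centred cells, $\eta_n=0$. For one-sided cells, $w(-r)=w(r-1)$, so
$$\eta_n\le\int\big|K(x)-K(x-1/(nh))\big|\,dx=O(1/(nh)).$$
In both cases $R_n=O(h^2+1/M)$, and Theorem 1 applies under (2). For the listed bandwidths, $h^2+1/M=O(n^{-1/2})$, so (2) holds for every intermediate sequence. □

**Proof of Theorem 2.** By Lemma 4(ii), $e_i=\xi_{i2}+o(h)$ and $s_i-1=\xi_{i3}-\xi_{i1}+o(h)$, with nonrandom remainders that are uniform in $i$. Expand
$$g_i=e_i-(\alpha+1)e_i(s_i-1)+O\big(|e_i|(s_i-1)^2\big).$$
Using Lemma 1 and $hM^{-1/2}\le h^2+1/M$, we get
$$c_i=z_{i2}+\mathbb E^i\xi_{i2}-(\alpha+1)\,\mathbb E^i[\xi_{i2}(\xi_{i3}-\xi_{i1})]+o(h^2+1/M).$$
By Lemmas 3(ii) and 4(ii), uniformly in $i$,
$$c_i=h^2\Lambda(x_i)+B_2/M+o(h^2+1/M).$$
Averaging over $I$ gives $\beta_n=B_1h^2+B_2/M+o(h^2+1/M)$. Since $\Delta_n^2/u=o(h^2+1/M)$, Proposition 2 concludes the proof. □

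**Proof of Corollary 2.** Put
$$\varsigma_n=\frac{\gamma}{1+\gamma}\,\frac{\sqrt k}{u}\left(B_1h^2+\frac{B_2}M\right).$$
By Theorem 2 and (6),
$$\sqrt k(\hat\gamma_n-\gamma)=\sqrt k(\tilde\gamma_n-\gamma)+\varsigma_n(1+o_{\mathbb P}(1))+o_{\mathbb P}(1).$$
By (6), condition (2) is equivalent to $\varsigma_n\to0$, and in that case (5) holds. Otherwise, a subsequence of $\varsigma_n$ has a nonzero limit in $[-\infty,\infty]$. Along it, the limit law is shifted or the estimator diverges, so (5) fails. □

**Proof of Theorem 3.** Fix a fold $I'$ of size $m'$, and condition on the other fold. The pairs $(e_i,s_i)$, $i\in I'$, are then nonrandom. We may assume that $\max_{I'}(|e_i|+|s_i-1|)\le\epsilon_n$ for some nonrandom $\epsilon_n\to0$. Indeed, the complementary event has vanishing probability and depends only on the other fold, and on it we replace the pairs by $(0,1)$.

Let $\langle\cdot\rangle$ denote the average over $I'$. The empirical survival function of the residuals in $I'$ has mean $H(y)=\langle\bar F(e+sy)\rangle$. On a fixed neighbourhood of $0$, we have $H'\le-c$ and
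$$H(y)=\mu_2-f(0)\{\langle e\rangle+\langle s\rangle y\}+O(\langle e^2\rangle+y^2).$$
The root $y_*$ of $H=\mu_2$ is thus $O(\langle e^2\rangle^{1/2})$. Substituting this back gives
$$y_*=-\langle e\rangle/\langle s\rangle+O(\langle e^2\rangle).$$
Chebyshev's inequality at the points $y_*\pm Ln^{-1/2}$, with $L$ large, shows that the empirical quantile $\hat y$ equals $y_*+O_{\mathbb P}(n^{-1/2})$.

Clip $\hat y$ to $[-1,1]$. This changes nothing with probability tending to one, and makes $\hat y$ $\mathcal G(I')$-measurable, by the argument following (8). The recentred residuals are $(Z_i-e_i')/s_i$, with $e_i'=e_i+s_i\hat y$. Proposition 1 therefore applies with two folds.

The indicators $\mathbb 1_{\{i\in J\}}$, $i\in I'$, are iid and independent of the pairs $(e_i,s_i)$, $i\in I'$. Chebyshev's inequality, applied separately to the two sums, gives
$$\frac1{m'\pi_n}\sum_{i\in J\cap I'}e_i's_i^{-\alpha-1}=\langle es^{-\alpha-1}\rangle+\hat y\,\langle s^{-\alpha}\rangle+O_{\mathbb P}(k^{-1/2}).$$
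By the Cauchy–Schwarz inequality,
$$\langle es^{-\alpha-1}\rangle=\langle e\rangle+O_{\mathbb P}(\delta_a\delta_b),\qquad \hat y\,\langle s^{-\alpha}\rangle=-\langle e\rangle+O_{\mathbb P}(\delta_a\delta_b+\delta_a^2+n^{-1/2}).$$
The terms $\langle e\rangle$ cancel, leaving $O_{\mathbb P}(\delta_a(\delta_a+\delta_b)+k^{-1/2})$. Markov's inequality also gives
$$\frac1{m'\pi_n}\sum_{i\in J\cap I'}(e_i')^2=O_{\mathbb P}(\delta_a^2+1/n).$$
Adding the two folds in Proposition 1 proves the expansion. The final assertion follows because $\sqrt{k/n}\to0$. □
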